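# Differentiable Architecture Search Is Label-Blind in Wide Supernets

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable architecture search (DARTS) tends to return cells filled with skip connections. A leading explanation is that such cells train faster, but it was derived with the architecture held fixed. We determine the trajectory of the search itself, for wide supernets with normalized convolutions and any number of nodes. Take any input distribution with nearly orthogonal samples, and any labels. For all but a bounded number of dyadic architecture learning rates in an explicit range, the architecture parameters follow the gradient flow of an explicit potential that does not involve the labels. The potential is the variance of the random initial output that training has no time to remove. The same potential describes the bi-level objective with exact hypergradients.

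Two consequences follow. First, with small architecture weight decay, every global minimizer selects the skip connection on every edge. For fully connected operations, and for convolutions on the Boolean cube, so does every stationary point, and the search collapses from any initialization. Second, no smooth regularizer can make the search adapt to the task: on an explicit family of tasks it does no better than coin tossing.

## 1 Introduction

Network architecture search aims to find an architecture suited to a given task. DARTS [1] places a weighted mixture of candidate operations on each edge of a cell and learns the mixture weights by gradient descent. It often ends with skip connections on most edges, and the resulting networks perform poorly [2, 3, 4].

Zhou et al. [2] gave the first theoretical account of this behavior. For a wide supernet with *fixed* mixture weights, they bounded the convergence rate of training by a quantity that grows with the skip weights. They argued from this bound that DARTS favors fast cells, and they designed the regularizers of PR-DARTS to offset the preference. Their analysis leaves open where the mixture weights actually go. It also does not address two other observations: DARTS finds comparable architectures without the true labels [5], and random search is competitive with it [6].

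**Contributions.** We solve for the search dynamics in a normalized version of the model of [2].

Our first contribution is that the search is *label-blind* (Theorems 1 and 2). Let $1/T$ be the architecture learning rate. Up to a small error, DARTS is gradient flow on $\frac12\Psi_T+\Omega$, where $\Omega$ is the regularizer and $\Psi_T$ is computed from the cell and the unlabeled inputs. The error is controlled by a quantity whose sum over all dyadic $T$ in range is bounded, independently of the dimension and of the data distribution. The tangent kernel, which sets the convergence rate, does not appear in the flow.

Our second contribution is a proof of collapse (Theorem 3 and Corollary 1). Each convolution adds noise to the output, and $\Psi_T$ charges it for this noise without crediting it for what it learns. The collapse persists with unlimited data and exact hypergradients, and our operations cannot rescale their outputs.

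Our third contribution is an impossibility result (Theorem 4). A smooth regularizer can change which cell is returned, but the returned cell remains independent of the task.

## 2 Related Work

Zhou et al. [2] and Shu et al. [7] linked the selected cells to fast training. Zela et al. [3] related collapse to curvature, and Movahedi et al. [9] to the sharing of architecture parameters among cells. Wang et al. [8] derived large skip weights from the hypothesis that all edges estimate a common feature map. Closest to our mechanism, Hou et al. [10] argued heuristically that randomly initialized convolutions act as noise early in the search. Xie et al. [11] showed that operations have positive expected total cost at initialization, and used the scale invariance of normalized operations, as we do. Oymak et al. [12] proved that validation losses and hypergradients concentrate. To our knowledge, no earlier work identifies the search trajectory of a deep supernet or proves that it is independent of the labels.

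We use the standard kernel description of wide networks [13, 14, 15, 16]. For a fixed architecture, the initial output is known to leave a residue in the trained predictor [14, 17, 18]. Ghorbani et al. [19] showed that on high-dimensional spheres, generic rotation-invariant kernels have the same risk between consecutive polynomial sample sizes. That plateau phenomenon motivated our analysis. Here the distribution is general, the kernel moves during training, and we need its effect on the architecture gradient.

## 3 Theoretical Analysis for DARTS

We set up the search, identify its trajectory, and then locate its endpoints.

### 3.1 Formulation of DARTS

An input $x=(x_1,\dots,x_p)$ has a unit vector $x_v\in\mathbb R^d$ at each of $p$ grid positions. The case $p=1$ gives fully connected operations. A cell has $h\ge2$ nodes $X^{(l)}\in\mathbb R^{m\times p}$. Each edge $(s,l)$ with $s<l$ carries $r\ge3$ operations: zero, a skip connection with weight $a_{sl}$, and $r-2$ convolutions $i$ with weights $b_i$. The nodes and the output $u$ are
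$$X^{(0)}_v=W^{(0)}x_v,\qquad X^{(l)}=\sum_{s<l}\Big(a_{sl}X^{(s)}+\sum_{i\text{ on }(s,l)}b_i\,\mathsf{conv}_i(X^{(s)})\Big),\qquad u=\frac1{\sqrt{mp}}\sum_{l=0}^{h-1}\langle W_l,X^{(l)}\rangle .$$
A convolution has patches $\mathcal N_i(v)\ni v$, of any size and dilation, and computes
$$\mathsf{conv}_i(X)_v=\sigma\big(\sqrt m\,Z_v/|Z_v|\big),\qquad Z_v=m^{-1/2}\sum_{v'\in\mathcal N_i(v)}W_{i,v'-v}X_{v'} ,$$
with $0/0=0$. This is the cell of [2] with a linear stem and with normalization inside each convolution.

The operation weights are functions of an architecture parameter $\beta$. In DARTS they are given by a softmax on each edge, and the non-zero operation of largest weight is selected. Let $F_{\rm train}$, $F_{\rm val}$ and $F$ be the means of $\frac12(u-y)^2$ over the training set, the validation set and the population. For an integer $T\ge1$ and a regularizer $\Omega$, the search alternates
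$$W(k+1)=W(k)-\eta\nabla_WF_{\rm train}(W(k),\beta_k),\qquad \beta_{k+1}=\beta_k-\tfrac1T\nabla_\beta\big[F_{\rm val}(W(k+1),\beta_k)+\Omega(\beta_k)\big].\tag{1}$$

**Assumption 1.** The activation $\sigma$ is smooth and not a polynomial, and each of its derivatives is bounded. Its normalized Hermite coefficients satisfy $\mu_0=0$ and $\sum_j\mu_j^2=1$.

**Assumption 2.** The entries of $W(0)$ are independent $\mathcal N(0,1)$. Each operation weight is a smooth positive function of $\beta$ or is identically zero. Each node $l\ge1$ receives a skip connection or convolution of positive weight. The regularizer is smooth and bounded below.

**Assumption 3.** The training and validation sets each consist of $n$ independent samples from one distribution with $\mathbb Ey^2\le Y^2$. The two sets may coincide.

Shifted and scaled softplus and sigmoid satisfy Assumption 1. The condition $\mu_0=0$ plays the role of mean subtraction in batch normalization.

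As $m\to\infty$, the supernet becomes
$$u(x;w,\beta)=u_0(x;\beta)+\langle\varphi(x;\beta),w\rangle.\tag{2}$$
Here $u_0$ is a centered Gaussian process with covariance $K$, the map $\varphi$ is a feature map of the tangent kernel $\Theta$, and $w$ starts at $0$. Lemma 1 gives both kernels and justifies the limit.

### 3.2 Analysis Results: The Search Ignores the Labels

For two inputs let $\rho_v=\langle x_v,x'_v\rangle$, and for $J\in\mathbb N^p$ let $\rho^J=\prod_v\rho_v^{J_v}$. Both kernels are power series in $\rho$ with nonnegative coefficients. At a fixed $\beta$, write $K=\sum_J\kappa_J(\beta)\rho^J$.

Let $Q_J$ be the integral operator with kernel $\rho^J$ on $L^2$ of the input distribution. It has trace one. Define
$$\xi_J=1-(\text{sum of the }T\text{ largest eigenvalues of }Q_J),\qquad \Psi_T(\beta)=\sum_J\kappa_J(\beta)\,\xi_J.\tag{3}$$
We call $(\xi_J)$ the *profile*. The coefficients $\kappa_J$ depend only on the cell, and the profile depends only on $T$ and the inputs.

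To state the error, fix an integer $M\ge2$. For independent inputs put $\Delta=(\mathbb E\max_v|\rho_v|^{2M})^{1/2}$. Let $Q$ be the sum of the $Q_J$ over the monomials of degree $|J|<M$ that occur in $\Theta$. With $f=\mathbb E[y\,|\,x]$ and $\psi(z)=\min(z,1/z)$, set
$$\epsilon(T)=\langle f,\psi(TQ)f\rangle+\operatorname{tr}\big(Q\,\psi(TQ)\big)+\frac1T+T\Delta+\frac{T^2}{n}.\tag{4}$$
The first two terms measure spectral mass near the eigenvalue $1/T$.

Constants $c,C,\eta_0>0$ may depend on the cell (including $p$, $\sigma$ and the weight functions), on $\Omega,M,Y$, and on the quantities fixed in each statement. The constants $c,C$ may also depend on $\eta$. **No constant depends on $d$, $n$, $T$ or the data distribution.**

**Theorem 1.** Suppose Assumptions 1–3 hold. Fix $\beta_0$, a horizon $S>0$, $\delta\in(0,1)$ and $\eta\in(0,\eta_0]$. Let $\beta(t)$ solve
$$\dot\beta=-\nabla\big(\tfrac12\Psi_T+\Omega\big)(\beta),\qquad\beta(0)=\beta_0.\tag{5}$$

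(1) If $\epsilon(T)\le c$, then for the model (2), and for every sufficiently large width $m$, with probability at least $1-\delta$,
$$\max_{k\le ST}|\beta_k-\beta(k/T)|\le C\,\epsilon(T)^{1/4}.$$

(2) The sum of $\epsilon(T)$ over the powers of two $T\le\min(1/\Delta,\sqrt n)$ is at most $C$. Hence, for $\varepsilon\in(0,1)$, the error in (1) is at most $\varepsilon$ for all but $C\varepsilon^{-4}$ of them.

The proof is in Appendix C.1. Suppose the cosines $|\rho_v|$ are at most $d^{-\theta}$, for some $\theta>0$, outside an event of superpolynomially small probability. Then $\Delta=O(d^{-\theta M})$. With enough data, the range of $T$ therefore reaches any prescribed power of $d$, while the number of exceptions stays bounded. The exceptional rates may depend on the labels, but the flow (5) does not.

The mechanism is as follows. Directions with eigenvalue well above $1/T$ are fitted by the network weights, whatever the operation weights are. Directions well below $1/T$ are never fitted. There the residual is the initial output minus the label, and the two are nearly orthogonal. Only the variance of the initial output depends on $\beta$.

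A more accurate hypergradient does not help. Let $F_T(\beta)$ be the population loss of (2) after $T$ steps of gradient descent on $F(\cdot,\beta)$ from $w=0$. This is the bi-level objective with unlimited data and $T$ inner steps.

**Theorem 2.** Suppose Assumptions 1–3 hold. Fix a box $B$, $\delta\in(0,1)$ and $\eta\in(0,\eta_0]$, and take $n=\infty$ in (4). Let $P$ be the spectral projector of $Q$ onto $(1/T,\infty)$. If $\epsilon(T)\le c$, then with probability at least $1-\delta$,
$$\big\|F_T-\tfrac12\mathbb E(y-Pf)^2-\tfrac12\Psi_T\big\|_{C^1(B)}\le C\,\epsilon(T)^{1/4}.$$

The proof is in Appendix C.2. To leading order, the labels contribute only an additive constant. On the Boolean cube the exceptional rates can be located for all labels at once.

**Proposition 1.** Let $x$ be uniform on $\{\pm d^{-1/2}\}^{d\times p}$. Let $T=\lceil d^\gamma\rceil$ with $\gamma>1$ not an integer, let $M>2\gamma$, and let $n/T^2\to\infty$. As $d\to\infty$, $\epsilon(T)\to0$ uniformly over the labels, and $\xi_J\to\mathbf 1\{|J|>\gamma\}$ uniformly in $J$.

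The proof is in Appendix C.3.

### 3.3 Analysis Results: The Search Collapses

We now take softmax weights and the usual architecture weight decay $\Omega=\frac\omega2|\beta|^2$. Write $U=\frac12\Psi_T+\Omega$.

Call a profile with values in $[0,1]$ *admissible* if $\xi_J=0$ for $|J|=1$ and $\xi_J\ge\frac12$ for $|J|\ge M$. Call it *balanced* if, in addition, $\xi_J$ is a nondecreasing function of $|J|$ alone. By Lemma 3, every input distribution has an admissible profile when $d\le T\le1/(2\Delta)$, and this profile is balanced when $p=1$. The limit profile in Proposition 1 is balanced for every $p$.

**Theorem 3.** Under Assumption 1 there are $\omega_0,c>0$, depending only on $h,r,\sigma,M$, with the following property. For $0<\omega\le\omega_0$, the inequalities
$$a_{sl}\ge\omega^{-c}\,b_i\quad\text{for every edge }(s,l)\text{ and every convolution }i\text{ on it}\tag{6}$$
hold

1. at every $\beta$ with $U(\beta)\le\min U+\omega$, if the profile is admissible;
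2. at every stationary point of $U$, if the profile is balanced.

**Corollary 1.** Fix a sufficiently small $\omega>0$. In the settings of Theorems 2 and 1, respectively, let $T\ge d$ and let $\epsilon(T)$ be sufficiently small. Each statement below holds with probability at least $1-\delta$.

1. Every global minimizer of $F_T+\Omega$ selects the skip connection on every edge.
2. Suppose the profile is balanced, or the inputs are as in Proposition 1 with $d$ large. Then the search (1) selects the skip connection on every edge at all but $C_0T$ of its first $ST$ iterations. Here $\beta_0$ is arbitrary, and $C_0$ does not depend on $S$.

Both results are proved in Appendix C.4. The selected cell computes a linear function. On the tasks of Section 4 its loss is at least $Y^2/2$ however long it is trained, while another cell reaches loss $h/2$ in $T$ steps. Since $Y$ is arbitrary, fast convergence is not the reason for the selection in this regime.

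## 4 Limits of Regularized Architecture Search

Theorem 1 allows any smooth weights and regularizer. It covers the independent sigmoid weights of [4]. It also covers the sparsity and path-depth penalties of [2], at fixed temperature and with each random gate replaced by its mean. We now show that no method of this kind can adapt to the task.

Put $H=h-1$ and $D=4h$. Take $p=2HD+1$ positions on a line with center $v_0$. Each edge carries two convolutions, with offsets $\{-1,0,1\}$ and $\{-D,0,D\}$; we call the second *dilated*. The inputs are those of Proposition 1 with $\gamma>2$. For $j=0,\dots,H$, define the task
$$y_j=Yd\;x_{v_0-\ell_j,1}\;x_{v_0+\ell_j,1}\in\{\pm Y\},\qquad \ell_j=H-j+jD.$$
A discrete cell has one operation per edge. It *fits* task $j$ if every edge $(l-1,l)$ is a convolution and exactly $j$ of these are dilated.

Draw $\beta_0$ from a compactly supported density and run (1) for $\lfloor ST\rfloor$ iterations. Then select a cell by any rule that is locally constant in $\beta$ outside a closed null set. The usual rules, which compare softmax or sigmoid weights, qualify. Limits are taken as $m\to\infty$ and then $d\to\infty$.

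**Theorem 4.** Suppose Assumptions 1–3 hold, $\mu_1\mu_2\neq0$ and $\eta\le\eta_0$.

1. A cell that does not fit task $j$ has loss at least $Y^2/2$, for every width and all network weights. Some cell that fits it has loss at most $h/2$ after $T$ steps of population gradient descent, with probability tending to one.
2. The law of the selected cell has a limit that does not depend on $j$. Hence, for some task, the selected cell fits with limiting probability at most $1/h$.
3. Suppose that the weight functions, the regularizer, the initial density and the selection rule treat the two convolutions on each edge symmetrically. Then the selected cell fits task $j$ with limiting probability at most $\binom Hj2^{-H}$.

The proof is in Appendix D. Softplus satisfies $\mu_1\mu_2\ne0$. The bound in (3) is the success probability of choosing the $H$ convolutions by fair coin tosses. For task $0$ it is $2^{-H}$.

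## 5 Conclusion

In wide supernets, DARTS minimizes the unlearned variance of its own initialization. This yields skip-connection collapse and makes the result independent of the labels. Subtracting the initial output from the network, a known device [17], replaces $\Psi_T$ by $0$ in Theorems 1 and 2, with the same proofs. It removes this source of collapse, but the search remains label-blind.

The results concern the kernel regime, full-batch gradient descent, deterministic operation weights and $n\gg T^2$. They do not cover feature learning, Adam, pooling or sampled gates. The constants and the required width are not explicit. Labels can still act at the exceptional rates and through lower-order terms.

## A Structure of This Document

Appendix B gives the kernels and four auxiliary lemmas. Appendices C and D prove the results of Sections 3 and 4. Appendix E proves the auxiliary lemmas.

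## B Notation and Preliminaries

We write $\|\cdot\|$ for $L^2$ and operator norms and $|\cdot|$ for other Hilbert norms. Unless stated otherwise, $\partial$ is a derivative in $\beta$. We abbreviate $\epsilon=\epsilon(T)$ and $\Psi=\Psi_T$.

A *source* is the stem, indexed by $0$, or a convolution $i$, whose edge is $(s(i),l(i))$. Let $A_{jl}$ be the sum, over paths from $j$ to $l$, of the products of the skip weights, with $A_{ll}=1$. Then $X^{(l)}$ is a combination of source outputs with coefficients
$$\lambda_{l,0}=A_{0l},\qquad\lambda_{l,i}=b_iA_{l(i),l}.$$
Put $q_l=\sum_i\lambda_{l,i}^2>0$ and $\hat\sigma(z)=\sum_j\mu_j^2z^j$.

For two pairs $(x,\beta)$ and $(x',\beta')$, let $K^0_v=\Theta^0_v=\rho_v$. For a convolution $i$ with $s=s(i)$, define
$$(\Gamma^i_v,\Lambda^i_v)=\frac1{|\mathcal N_i(v)|}\sum_{v'\in\mathcal N_i(v)}\sum_j\frac{\lambda_{s,j}\lambda'_{s,j}}{\sqrt{q_sq_s'}}\,(K^j_{v'},\Theta^j_{v'}),\qquad K^i_v=\hat\sigma(\Gamma^i_v),\qquad\Theta^i_v=\hat\sigma'(\Gamma^i_v)(\Gamma^i_v+\Lambda^i_v).$$
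The two kernels are
$$K=\frac1p\sum_{v,l,i}\lambda_{l,i}\lambda'_{l,i}K^i_v,\qquad\Theta=K+\frac1p\sum_{v,l,i}\lambda_{l,i}\lambda'_{l,i}\Theta^i_v.\tag{7}$$

**Lemma 1.** Fix the data and the number of iterations. As $m\to\infty$, the iterates $(\beta_k)$ of (1) converge in law to those of the model (2) with kernels (7).

Let $\Phi_\beta w=\langle\varphi(\cdot;\beta),w\rangle$ and $\Theta_\beta=\Phi_\beta\Phi_\beta^*$. Below, $B$ is a fixed box, $\beta\in B$, and $P$ is as in Theorem 2, with $P^\perp=I-P$.

**Lemma 2.** Every derivative of $K$ or $\Theta$ in $(\beta,\beta')$ is a power series in $\rho$ whose coefficients are absolutely summable, and the coefficient sequence is continuous in $\ell^1$. Moreover $\Theta_\beta\succeq cQ$. For each multi-index $\nu$, both $\partial^\nu\Phi_\beta(\partial^\nu\Phi_\beta)^*$ and the covariance of $\partial^\nu u_0$ have trace at most $C$ and are $\preceq C(Q+\Delta I)$. In particular,
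$$|\partial\Phi_\beta^*e|\le C\big(|\Phi_\beta^*e|+\sqrt\Delta\,\|e\|\big)\qquad(e\in L^2).\tag{8}$$

**Lemma 3.** The profile is nondecreasing in each coordinate of $J$. It vanishes for $|J|=1$ if $T\ge d$, and $\xi_J\ge1-T\Delta$ for $|J|\ge M$. If $\epsilon\le1$, then $|\operatorname{tr}(P^\perp Q_J)-\xi_J|\le\sqrt\epsilon$ for every $J$ occurring in $\Theta$.

Define the unlearned residual $\bar e_\beta=P^\perp(u_0(\cdot;\beta)-f)$.

**Lemma 4.** Let $\epsilon\le1$. With probability at least $1-\delta$, the following hold for all $\beta\in B$.

(a) $\|\partial^\nu u_0\|\le C$ for $|\nu|\le2$.

(b) $u_0-f=\bar e_\beta-\Phi_\beta\bar w_\beta$ for some $\bar w_\beta$, where $|\bar w_\beta|^2\le C\epsilon T$ and $|\Phi_\beta^*\bar e_\beta|^2\le C\epsilon/T$.

(c) The function $\|\bar e_\beta\|^2-\|P^\perp f\|^2-\Psi(\beta)$ has $C^1(B)$ norm at most $C\sqrt\epsilon$.

(d) For all $w$, $|\nabla_w(F_{\rm train}-F)|\le C(1+|w|)/\sqrt n$ and $|\nabla_\beta(F_{\rm val}-F)|\le C(1+|w|)^2/\sqrt n$.

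## C Proofs of Results in Sec. 3

### C.1 Proof of Theorem 1

For every $z\ge0$ we have $\sum_j\psi(2^jz)\le4$. So the first two terms of (4) sum to at most $4(Y^2+\operatorname{tr}Q)\le C$. The other three terms are geometric series. This proves (2).

For (1), Lemma 1 lets us work with the model (2). Put $U=\frac12\Psi+\Omega$. The flow (5) satisfies $|\beta(t)-\beta_0|^2\le t\,(U(\beta_0)-\inf\Omega)$. Hence a box $B$ that does not depend on the data contains the $2$-neighborhood of the flow up to time $S+1$. Take $\eta_0=1/\sup_B\operatorname{tr}\Theta_\beta$, and work on the event of Lemma 4.

Let $e_k=u(\cdot;w_k,\beta_k)-f$, and let $G_k=\Phi_{\beta_k}^*e_k$ be the population gradient in $w$. Write $\bar e_k,\bar w_k$ for $\bar e_{\beta_k},\bar w_{\beta_k}$. For a small constant $c_0\le1$, let $k_*$ be the largest $k\le ST$ such that
$$|w_j|^2\le c_0T\quad\text{and}\quad|\beta_j-\beta(j/T)|\le1\qquad\text{for all }j\le k.$$
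All sums below run over $k\le k_*$. For such $k$ we have $|w_{k+1}|\le C(1+|w_k|)$. By Lemma 4(d) and $n^{-1/2}\le\sqrt\epsilon/T$, the sampling errors $\zeta_k$ and $\zeta_k'$ in the two gradients of (1) satisfy
$$|\zeta_k|\le C\sqrt{\epsilon/T},\qquad|\zeta_k'|\le C\sqrt\epsilon.$$

**Step 1. Bound on the weight gradients.** On $B$, the gradient and Hessian of $F(w_{k+1},\cdot)+\Omega$ are at most $C(1+c_0T)$. This is at most $T/2$ when $c_0$ and $\epsilon$ are small, since $T\ge1/\epsilon$. In particular $\beta_{k+1}\in B$.

Both updates thus use a step size at most the inverse smoothness constant. The descent inequality for inexact gradients gives
$$(F+\Omega)(w_{k+1},\beta_{k+1})\le(F+\Omega)(w_k,\beta_k)-\tfrac\eta2|G_k|^2+\tfrac\eta2|\zeta_k|^2+\tfrac1{2T}|\zeta'_k|^2.$$
Summing, we obtain
$$\sum|G_k|^2\le C,\qquad\sum|G_k|\le C\sqrt T.\tag{9}$$

**Step 2. Bound on the weights and the residual.** By Lemma 4(b), $e_k-\bar e_k=\Phi_{\beta_k}(w_k-\bar w_k)$. Therefore
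$$\langle G_k,w_k\rangle=\|e_k-\bar e_k\|^2+\langle\Phi_{\beta_k}^*\bar e_k,w_k-\bar w_k\rangle+\langle G_k,\bar w_k\rangle\ge\|e_k-\bar e_k\|^2-C\sqrt\epsilon-C\sqrt{\epsilon T}\,|G_k|.$$
Insert this into
$$|w_{k+1}|^2=|w_k|^2-2\eta\langle G_k+\zeta_k,w_k\rangle+\eta^2|G_k+\zeta_k|^2$$
and sum, using (9) and $|\langle\zeta_k,w_k\rangle|\le C\sqrt\epsilon$. The result is
$$\max_{k\le k_*+1}|w_k|^2+\sum\|e_k-\bar e_k\|^2\le C\sqrt\epsilon\,T.\tag{10}$$

**Step 3. The architecture gradient.** The residual at $(w_{k+1},\beta_k)$ is $e_k'=e_k-\eta\Phi_{\beta_k}(G_k+\zeta_k)$. We have
$$\partial F(w_{k+1},\beta_k)=\langle e_k',\partial u_0\rangle+\langle\partial\Phi_{\beta_k}^*e_k',w_{k+1}\rangle.$$
By Lemma 4(c), $\langle\bar e_\beta,\partial u_0\rangle=\frac12\partial\|\bar e_\beta\|^2=\frac12\partial\Psi+O(\sqrt\epsilon)$. Step 1 gives $\|e_k'\|\le C$. Using (8), (10) and $\Delta\le\epsilon/T$, we find
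$$\big|\nabla_\beta F_{\rm val}(w_{k+1},\beta_k)-\tfrac12\nabla\Psi(\beta_k)\big|\le C\Big(\sqrt\epsilon+\|e_k-\bar e_k\|+\big(|G_k|+\sqrt{\epsilon/T}\big)\,\epsilon^{1/4}\sqrt T\Big).$$
By (9), (10) and Cauchy–Schwarz, the sum of the right side is at most $CT\epsilon^{1/4}$.

**Step 4. Comparison with the flow.** The iterates therefore form an Euler scheme for (5), with step $1/T$ and total perturbation at most $C\epsilon^{1/4}$. By Lemma 2, $\nabla U$ is bounded and Lipschitz on $B$, uniformly over profiles. Gronwall's inequality gives $|\beta_k-\beta(k/T)|\le C\epsilon^{1/4}$ for $k\le k_*+1$. For small $\epsilon$, this bound and (10) force $k_*=\lfloor ST\rfloor$. ∎

### C.2 Proof of Theorem 2

Work on the event of Lemma 4 and drop the subscript $\beta$. The residuals are $e_k=(I-\eta\Theta)^k(\bar e-\Phi\bar w)$. For $0\le z\le1/\eta$ and $k\ge1$,
$$z(1-\eta z)^{2k}\le\frac1{\eta k},\qquad\big(1-(1-\eta z)^k\big)^2\le\eta kz.$$
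Lemma 4(b) therefore gives $\|e_k-\bar e\|\le C\sqrt\epsilon$ for $T\le k\le2T$. Since $F_T=\frac12\|e_T\|^2+\frac12\mathbb E(y-f)^2$, Lemma 4(c) yields the bound on values.

For the derivative, the product rule gives
$$\partial F_T=\langle e_{2T},\partial u_0\rangle-\eta\sum_{k<T}\langle e_{2T-1-k},(\partial\Theta)e_k\rangle.$$
The first term is $\frac12\partial\Psi+O(\sqrt\epsilon)$. Put $N_k=|\Phi^*e_k|^2+\Delta\|e_k\|^2$. Since $\partial\Theta=(\partial\Phi)\Phi^*+\Phi\,\partial\Phi^*$, inequality (8) bounds the $k$-th summand by $C\sqrt{N_kN_{2T-1-k}}$.

Finally, $\eta|\Phi^*e_k|^2\le\|e_k\|^2-\|e_{k+1}\|^2$. Hence $\sum_{k<T}N_k\le C$ and $\sum_{T\le k<2T}N_k\le C\sqrt\epsilon$. By Cauchy–Schwarz the sum is $O(\epsilon^{1/4})$. ∎

### C.3 Proof of Proposition 1

Khintchine's inequality gives $\Delta=O(d^{-M/2})$, so $T\Delta\to0$.

Let $\chi_I$ denote the Walsh characters. The kernel $\rho^J$ is the average of $\chi_I(x)\chi_I(x')$ over $d^{|J|}$ sequences of coordinates, where $I$ is the set of coordinates that occur an odd number of times. So $Q_J$ is diagonal in this basis. Its eigenvalue at $I$ is either zero or of order $d^{-(|J|+|I|)/2}$, and in the latter case the exponent is an integer. Every nonzero eigenvalue of $Q$ is thus of the order of one of finitely many integer powers of $d$. Since $\gamma$ is not an integer, $\|\psi(TQ)\|\to0$, and $\epsilon\to0$.

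If $|J|<\gamma$, then $Q_J$ has rank at most $T$, so $\xi_J=0$. If $|J|=\lceil\gamma\rceil$, all but $O(1/d)$ of its trace comes from eigenvalues of order $d^{-|J|}=o(1/T)$, so $\xi_J\to1$. The monotonicity in Lemma 3 covers all larger $J$. ∎

### C.4 Proofs of Theorem 3 and Corollary 1

Put $L=\log(1/\omega)$. In the proof of Theorem 3, constants depend only on $h,r,\sigma,M$. For an admissible profile, (7) gives
$$\Psi=\sum_{i\neq0}b_i^2R_{l(i)}\pi_i,\qquad R_l=\sum_{l'\ge l}A_{ll'}^2\in[1,C].\tag{11}$$
Here $\pi_i$ is the mean of $\xi_J$ under the coefficients of $\frac1p\sum_vK_v^i$, which sum to one. Since $\Gamma^i_v$ has no constant term, $1\ge\pi_i\ge\frac12\sum_{j\ge M}\mu_j^2>0$. Thus $\Psi\asymp\sum_ib_i^2$.

**Proof of Theorem 3(1).** On one edge, designate either skip or zero. Consider the convex set of logit vectors whose designated logit exceeds every convolution logit by at least $z>0$. Its point of least norm, $\beta^*$, has designated logit $z\frac{r-2}{r-1}$, convolution logits $-\frac z{r-1}$, and remaining logit $0$. Its squared norm is $z^2\frac{r-2}{r-1}$.

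Using this point with $z=L/2$ on every edge gives
$$\min U\le C\omega+\frac\omega2\binom h2\frac{r-2}{r-1}\frac{L^2}4.\tag{12}$$
So a near-minimizer has $b_i\le CL\sqrt\omega$ for all $i$. On each edge its logit vector $\beta_{\rm edge}$ then lies in one of the two convex sets, with $z=L/2-\log L-C$. The projection inequality gives $|\beta_{\rm edge}|^2\ge|\beta^*|^2+|\beta_{\rm edge}-\beta^*|^2$. Comparing with (12), we get $|\beta_{\rm edge}-\beta^*|^2=O(L\log L)$. Hence the skip logit exceeds each convolution logit by at least $\frac L{2(r-1)}-O(\sqrt{L\log L})$. ∎

For part (2), regard $\Psi$ as a function of the operation weights $\alpha_o$. Let $g_o$ be the partial derivative of $\frac12\Psi$ in $\alpha_o$, so that $g_{\rm zero}=0$. On each edge put $\bar g=\sum_o\alpha_og_o$.

**Lemma 5.** For a balanced profile:

(a) $g_{\rm skip}\le0$ on every edge $(0,l)$, and $\sum_ib_ig_i\ge\Psi$, the sum being over all convolutions.

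(b) On every edge $(s,l)$,
$$|g_{\rm skip}|\le C\Psi/\sqrt{q_l},\qquad|g_i-b_iR_l\pi_i|\le C\Psi b_i/q_l,\qquad|\bar g|\le C\Psi.$$

*Proof.* Take $\beta'=\beta$ and set all $\rho_v$ equal to a single variable $\rho$. Then
$$D_l=\frac{\lambda_{l,0}^2}{q_l}\,\rho+\sum_{i\ne0}\frac{\lambda_{l,i}^2}{q_l}\,\hat\sigma\circ D_{s(i)}$$
is the generating function of a law on the positive integers. The number $\pi_i$ is the mean of the nondecreasing function $\xi$ under $\hat\sigma\circ D_{s(i)}$.

(a) Increasing $a_{0l}$ changes only the coefficients $\lambda_{l',0}$, and does not decrease them. This moves mixture weight to the smallest value, $1$. Composition with $\hat\sigma$ forms a random sum of independent copies, so it preserves stochastic order. By induction on the nodes, no $\pi_i$ increases. The factors $R_{l(i)}$ do not change, so $g_{\rm skip}\le0$.

Multiplying all $b_i$ and all $a_{0l}$ by a common factor leaves every $D_l$ unchanged, and multiplies $\Psi$ by the square of that factor. Euler's identity gives $\sum_ib_ig_i+\sum_la_{0l}\,g_{{\rm skip},0l}=\Psi$, which proves the second claim.

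(b) Let $\partial$ be the derivative in one weight on $(s,l)$, and let $\|\cdot\|_1$ be the $\ell^1$ norm of coefficients. We have $\|\partial(\hat\sigma\circ D)\|_1\le\hat\sigma'(1)\|\partial D\|_1$. Induction on the nodes gives
$$\max_j|\partial\pi_j|\le C\max_{l'\ge l}\ \frac1{q_{l'}}\sum_j|\partial\lambda_{l',j}^2|.$$
For $l'\ge l$, the vector $\lambda_{l'}$ equals $A_{ll'}\lambda_l$ plus a nonnegative vector that does not involve this weight. So $q_{l'}\ge A_{ll'}^2q_l$ and $\partial\lambda_{l'}=A_{ll'}\partial\lambda_l$.

For the skip weight, $\partial\lambda_l=\lambda_s$, and Cauchy–Schwarz bounds the maximum by $2\sqrt{q_s/q_l}$. For $b_i$ only one coordinate changes, and the maximum is at most $2b_i/q_l$. The $R_l$ are polynomials in the skip weights. Now differentiate (11) and use $a_{sl}^2q_s\le q_l$, $b_i^2\le q_l$ and $q_s,q_l\le C$. ∎

**Proof of Theorem 3(2).** Stationarity means that on each edge
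$$\alpha_o(g_o-\bar g)=-\omega\beta_o\quad\text{for all }o.\tag{13}$$
Summing over $o$ shows that the logits on each edge sum to zero. So if $-z$ is the smallest logit, the largest is at most $(r-1)z$. All limits below are as $\omega\to0$, uniformly over stationary points and balanced profiles.

**Step 1. All logits are $O(L)$.** We claim that for each $l\ge1$, either $q_l\ge r^{-2}$, or some $z>0$ satisfies
$$q_l\ge r^{-2}e^{-2rz},\qquad\omega z\le Ce^{-2z}(q_l+\Psi).\tag{14}$$
If a non-zero operation has the largest weight on $(0,l)$, the first alternative holds.

Otherwise $\beta_{\rm zero}>0$ on that edge, and (13) gives $\bar g>0$. By Lemma 5(a) and (13), $\beta_{\rm skip}>0$. So the smallest logit $-z$ belongs to a convolution $i$. We have $\sqrt{q_l}\ge a_{0l}\ge e^{-rz}/r$ and $b_i\le e^{-z}\sqrt{q_l}$. Also $\omega z\le b_ig_i\le Cb_i^2(1+\Psi/q_l)$. This proves (14).

Since $q_l+\Psi\le C$, (14) forces $z\le L$ for small $\omega$. Hence $q_l\ge\omega^{2r}/r^2$ for all $l$, and every $|g_o|\le C\omega^{-r}$. On any edge, an operation with the smallest logit $-z$ has weight at most $e^{-z}$. So (13) gives $\omega z\le Ce^{-z}\omega^{-r}$, and $z\le CL$.

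**Step 2. $\Psi\le C\omega L$.** Write $\bar g(i)$ for $\bar g$ on the edge of $i$. By Lemma 5(a), (13) and Step 1,
$$\Psi\le\sum_ib_i\,\bar g(i)+C\omega L.\tag{15}$$
Suppose that $b_i\bar g(i)$ stays above a positive constant along some sequence $\omega\to0$. Then $b_i$, $\bar g(i)$ and $q_{l(i)}$ are bounded below, so all $g_o$ on that edge are bounded.

By (13), $\alpha_{\rm zero}=\omega\beta_{\rm zero}/\bar g(i)$. Thus $\beta_{\rm zero}>0$ and $\alpha_{\rm zero}\to0$. It follows that $\beta_i\to\infty$, so the smallest logit $-z$ on the edge tends to $-\infty$. Its operation has weight at most $e^{-z}\alpha_{\rm zero}$. Then (13) gives
$$\omega z=O(e^{-z}\alpha_{\rm zero})=O(e^{-z}\omega z),$$
which is impossible.

Hence (15) gives $\Psi\to0$, and every $b_i\to0$. Since $|\bar g|\le C\Psi$, the sum in (15) is $o(\Psi)$. The claim follows.

**Step 3. $\Psi\le\omega^{c_1}q_l$ for all $l\ge1$, where $c_1=1/(2r+2)$.** Otherwise $q_l\le CL\omega^{1-c_1}\to0$, so (14) applies and gives $ze^{2z}\le CL\omega^{-c_1}$. Thus $z\le c_1L$ and $q_l\ge r^{-2}\omega^{2rc_1}$. Since $1-c_1=(2r+1)c_1$, the two bounds on $q_l$ contradict each other for small $\omega$.

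By Lemma 5(b), we now have $g_i\asymp b_i$ for every convolution.

**Step 4. The skip connection wins.** Suppose $a_{sl}<\omega^{-c}b_i$ for a convolution $i$ on $(s,l)$, where $c<c_1/2$. By (13), Lemma 5(b) and Steps 2 and 3,
$$\omega|\beta_{\rm skip}|\le Ca_{sl}\Psi/\sqrt{q_l}\le C\omega^{-c}\,\Psi\sqrt{\Psi/q_l}\le C\omega L\,\omega^{c_1/2-c}.$$
So $\beta_{\rm skip}\to0$.

All convolution weights are $O(\sqrt{\omega L})$, and $a_{sl}\to0$. Therefore zero has the largest logit on this edge, and the logits span a range of at least $L/3$. The smallest logit is then at most $-L/(3r)$, and it belongs to a convolution $i'$.

For every convolution $j$ on the edge, (13) reads $-\omega\beta_j=b_jg_j+o(\omega L)$, with $b_jg_j\asymp b_j^2$. Taking $j=i'$ shows that $b_{i'}^2$ is at least a constant times $\omega L$. Since $b_i\ge b_{i'}$, taking $j=i$ gives $\beta_i\le-c_2L$, with $c_2>0$ independent of $c$. Thus $a_{sl}/b_i\ge\frac12\omega^{-c_2}$. This is a contradiction once $c<c_2$. ∎

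**Proof of Corollary 1.** For small $\epsilon$, the profile is admissible by Lemma 3.

(1) Choose $B$ so large that $\Omega>\frac12Y^2+\frac12\sum_J\kappa_J(0)+1$ outside it. Both $F_T$ and $\Psi$ are nonnegative. Comparing with $\beta=0$ and using Theorem 2, all minimizers of $F_T+\Omega$ and of $U$ lie in $B$. When $2C\epsilon^{1/4}\le\omega$, a minimizer of $F_T+\Omega$ satisfies $U\le\min U+\omega$. Now apply Theorem 3(1).

(2) The flow stays in a fixed ball for all time, since $U$ decreases. Let $\mathcal B$ be the part of this ball where some skip logit exceeds a convolution logit on its edge by at most $2$. By Theorem 3(2), $\mathcal B$ contains no stationary point.

Balanced profiles form a compact set under pointwise convergence. By Lemma 2, $\nabla U$ is jointly continuous in $\beta$ and the profile. So $|\nabla U|\ge c$ on $\mathcal B$, uniformly over profiles, and the flow spends time at most $U(\beta_0)/c^2\le C_0$ there.

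If iteration $k$ fails to select all skip connections, then by Theorem 1 the flow lies in $\mathcal B$ throughout $[k/T,(k+1)/T]$. This happens for at most $C_0T$ values of $k$.

On the cube, Proposition 1, Lemma 2 and Gronwall's inequality allow us to replace the profile by its balanced limit. ∎

## D Proofs of Results in Sec. 4

**Proof of Theorem 4.** (1) The output is a sum of functions of single vectors $X^{(l)}_v$. Such a vector depends only on positions $v+z+z'D$, where some path into $l$ has at least $|z|$ undilated and $|z'|$ dilated convolutions. In particular $|z|+|z'|\le H$.

Suppose both positions $v_0\pm\ell_j$ arise for the same $v$, from pairs $(z_1,z_1')$ and $(z_2,z_2')$. Since $D>4H$, we must have $z_1-z_2=2(H-j)$ and $z_1'-z_2'=2j$. These differences add up to $2H$, so both paths contain $H$ convolutions. Both are then the path $0\to1\to\dots\to H$. It has at least $H-j$ undilated and at least $j$ dilated convolutions, so the cell fits task $j$.

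If the cell does not fit, every summand of the output misses one of the two factors of $y_j$. The output is then orthogonal to $y_j$, and the loss is at least $Y^2/2$.

Conversely, take a fitting cell with zero on all other edges. Since $\mu_1\mu_2\ne0$, the monomial $\rho_{v_0-\ell_j}\rho_{v_0+\ell_j}$ occurs in its kernel. So $y_j$ is an eigenfunction of its operator $Q$, with eigenvalue at least $d^{-2}>1/T$, and $Py_j=y_j$. Theorem 2, applied with constant operation weights, gives loss $\frac12\Psi+o(1)\le H/2+o(1)$.

(2) By Theorem 1 and Proposition 1, the final iterate converges in probability to the time-$S$ point of the flow with profile $\mathbf 1\{|J|>\gamma\}$. This flow does not depend on $j$. Its time-$S$ map is a diffeomorphism onto its image, so the limit point has a density. The selection rule is therefore almost surely constant near it. The $h$ tasks are fitted by disjoint sets of cells, which gives the bound $1/h$.

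(3) The limiting $\Psi$ depends only on total degrees. By (7), it is unchanged when the weights of the two convolutions on an edge are exchanged. The limit law of the selected cell inherits these symmetries. Given that all edges $(l-1,l)$ are convolutions, their types are thus uniform over the $2^H$ possibilities. ∎

## E Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma 1

We adapt the usual linearization argument [13, 14, 16] so that it is uniform in $\beta$. Fix a box and a radius $R$. Write $\tilde O(m^z)$ for a bound $m^z(\log m)^{O(1)}$ that holds uniformly over the box and the sample, with probability $1-m^{-A}$ for any fixed $A$. Each concentration bound below is applied on a polynomially fine net of the box, and extends to the box by the derivative bounds. All matrices $m^{-1/2}W_{i,\cdot}$ have operator norm $O(1)$.

**Step 1. Covariances.** We argue by induction over the sources. Given the earlier ones, the coordinates of $Z_v$ and of each of its $\beta$-derivatives are centered Gaussians of variance $\tilde O(1)$, independent across channels. By Bernstein's inequality, $|Z_v|^2/m$ is within $\tilde O(m^{-1/2})$ of $|\mathcal N_i(v)|\,q_s>0$. So all hidden coordinates and their $\beta$-derivatives are $\tilde O(1)$.

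We may replace $|Z_v|/\sqrt m$ by the conditional standard deviation, at a cost of $\tilde O(m^{-1/2})$ per coordinate. The output coordinates then become independent and centered. Up to $\tilde O(m^{-1/2})$, the normalized inner product of the outputs at $(x,\beta)$ and $(x',\beta')$ is therefore $K^i_v$. Their normalized inner products with earlier sources are $\tilde O(m^{-1/2})$.

**Step 2. Tangent kernel.** Let $\mathsf J$ be the Jacobian of a source output at position $v$ with respect to the hidden weights. Its norm is $O(1)$. We claim that $\frac1m\operatorname{tr}(\mathsf J\mathsf J'^\top)=\Theta^i_v+\tilde O(m^{-1/2})$ for equal sources, and that it is $\tilde O(m^{-1/2})$ for distinct ones.

We use the Hanson–Wright inequality [21] in the following form. For a standard Gaussian $g$ of dimension $O(m)$ and an independent matrix $E$ of bounded norm, $g^\top Eg=\operatorname{tr}E+\tilde O(\sqrt m)$.

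A diagonal entry of $\mathsf J_Z\mathsf J_Z'^\top$ is $\frac1m\sum_{v'}\langle X_{v'},X'_{v'}\rangle$ plus $\frac1m$ times such a quadratic form in one row of $W_i$. By induction it equals $|\mathcal N_i(v)|\sqrt{q_sq_s'}\,(\Gamma^i_v+\Lambda^i_v)+\tilde O(m^{-1/2})$.

The Jacobian of the normalization is $\sqrt m/|Z_v|$ times a projector of corank one, and the projector changes normalized traces by $O(1/m)$. The channel average of the product of the two values of $\sigma'$ is $\hat\sigma'(\Gamma^i_v)+\tilde O(m^{-1/2})$. This proves the claim for equal sources.

Against an earlier source, the diagonal entries of $\mathsf J_Z\mathsf J'^\top$ are conditionally centered Gaussians of variance $O(1/m)$. This proves the claim for distinct sources. A final application of Hanson–Wright, to the output weights, gives $\Theta$.

**Step 3. Linearization.** Perturb $W(0)$ by $w$ with $|w|\le R$. By induction, each hidden vector and each of its $\beta$-derivatives moves by $\tilde O(1)$ in Euclidean norm. Each derivative involving a unit direction in $w$ also has norm $\tilde O(1)$. The induction uses $|z\odot z'|\le|z|_\infty|z'|$, and the fact that $w$-derivatives of the normalizing scalars are $\tilde O(m^{-1/2})$. Thus every derivative of $u$ of fixed order is $\tilde O(\sqrt m)$.

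Let $E(w,\beta)$ be the error of the linearization of $u$ in $w$. It is a sum, over the elementary steps of the network, of the local Taylor remainder paired with the backpropagated vector at $w=0$. Given the hidden weights, that vector is Gaussian with coordinate variances $O(1/m)$.

The remainder at an activation has $\ell^1$ norm $\tilde O(1)$. At a matrix product or a normalization, it has Euclidean norm $\tilde O(m^{-1/2})$. So $E=\tilde O(m^{-1/2})$. On a line we have
$$|E'|\le\tau^{-1}\sup|E|+\tau^2\sup|E'''|,$$
with suprema over an interval of radius $\tau$. Taking $\tau=m^{-1/3}$ gives $\nabla_{w,\beta}E=\tilde O(m^{-1/6})$.

**Step 4. Passage to the limit.** Both empirical kernels converge at rate $\tilde O(m^{-1/2})$, and all their derivatives are $\tilde O(1)$. By interpolation they converge in every $C^j$ norm. Given the hidden weights, the initial output is Gaussian with the empirical covariance. Hence it converges in law in $C^2$ to $u_0$.

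In the linearized network, $w_k$ is a linear combination of feature vectors at earlier iterates. So finitely many iterates $(\beta_k,|w_k|)$ depend continuously on the initial output and the kernel, and are stable under the gradient errors of Step 3. The limiting iterates are almost surely finite. Letting the box and $R$ grow completes the proof. ∎

### E.2 Proof of Lemma 2

Work in the Banach algebra of power series with norm $\|\cdot\|_1$. By induction and Cauchy–Schwarz, $\|\Gamma^i_v\|_1\le1$. Assumption 1 gives $\sum_jj^N\mu_j^2<\infty$ for every $N$. If $\Gamma$ is smooth in $(\beta,\beta')$ with $\|\Gamma\|_1\le1$, then $\|\partial^\nu\Gamma^j\|_1\le Cj^{|\nu|}$. So $\hat\sigma(\Gamma)$ and $\hat\sigma'(\Gamma)$ are smooth as well, which proves the first claim.

The recursion has nonnegative coefficients. By Assumption 2, each coefficient of $\Theta$ is therefore positive everywhere or zero everywhere, and every monomial of $K$ occurs in $\Theta$. Compactness of $B$ gives $\Theta_\beta\succeq cQ$.

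Each remaining operator has the form $\sum_Jc_JQ_J$, summed over monomials of $\Theta$, with $\sum_J|c_J|\le C$. For $|J|<M$ we have $Q_J\preceq Q$. For $|J|\ge M$ we have $\|Q_J\|\le\|Q_J\|_{\rm HS}\le\Delta$. ∎

### E.3 Proof of Lemma 3

By Ky Fan's principle, $1-\xi_J$ is the maximum of $\operatorname{tr}(Q_J\Pi)$ over $0\preceq\Pi\preceq I$ with $\operatorname{tr}\Pi\le T$. Let $E_j$ be multiplication by $x_{v,j}$, so that $\sum_jE_j^2=I$. Increasing $J_v$ by one replaces $Q_J$ by $\sum_jE_jQ_JE_j$. The map $\Pi\mapsto\sum_jE_j\Pi E_j$ preserves both constraints, so $\xi_J$ does not decrease.

The next two claims follow from $\operatorname{rank}Q_J\le d$ for $|J|=1$ and from $\|Q_J\|\le\Delta$ for $|J|\ge M$.

By the definition of $\psi$, $\operatorname{rank}P\le T\epsilon\le T$ and $T\|P^\perp Q\|_{\rm HS}^2\le\epsilon$. The first bound gives $0\le\operatorname{tr}(PQ_J)\le1-\xi_J$, which settles the case $|J|\ge M$. For $|J|<M$, write
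$$Q_J=Q_J^{1/2}PQ_J^{1/2}+Q_J^{1/2}P^\perp Q_J^{1/2}.$$
The second term has the same nonzero eigenvalues as $P^\perp Q_JP^\perp\preceq P^\perp Q$. Hence
$$1-\xi_J\le\operatorname{tr}(PQ_J)+\sqrt T\,\|P^\perp Q\|_{\rm HS}\le\operatorname{tr}(PQ_J)+\sqrt\epsilon.\qquad∎$$

### E.4 Proof of Lemma 4

For a smooth random function $Z$ on $B$ with values in a Hilbert space, Sobolev's inequality gives
$$\mathbb E\sup_B|Z|^2\le C\sum_{|\nu|\le\dim B}\sup_B\mathbb E|\partial^\nu Z|^2.$$
By Markov's inequality, it thus suffices to bound second moments of all derivatives at each fixed $\beta$. Part (a) follows from the trace bounds in Lemma 2.

(b) By Lemma 2 and $\psi(z)\le z$,
$$\mathbb E\langle\partial^\nu u_0,\psi(TQ)\,\partial^\nu u_0\rangle\le C\operatorname{tr}(Q\psi(TQ))+C\Delta T\operatorname{tr}Q\le C\epsilon.$$
So $e=u_0-f$ satisfies $\langle e,\psi(TQ)e\rangle\le C\epsilon$ on $B$. This means that
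$$\|Q^{-1/2}Pe\|^2\le C\epsilon T,\qquad\langle\bar e_\beta,Q\bar e_\beta\rangle\le C\epsilon/T.$$
The second bound and $\Theta_\beta\preceq C(Q+\Delta I)$ control $|\Phi_\beta^*\bar e_\beta|$. Douglas' lemma [20] states that if $\Phi\Phi^*\succeq cQ$, then every $Q^{1/2}g$ equals $\Phi w$ for some $w$ with $|w|^2\le\|g\|^2/c$. Applied to $-Pe$, it gives $\bar w_\beta$.

(c) We have $\mathbb E\|\bar e_\beta\|^2=\|P^\perp f\|^2+\sum_J\kappa_J(\beta)\operatorname{tr}(P^\perp Q_J)$. By Lemmas 2 and 3, the last sum is within $C\sqrt\epsilon$ of $\Psi$ in $C^1(B)$.

Each Gaussian vector $P^\perp\partial^\nu u_0$ has covariance of trace at most $C$ and of norm at most $C(1/T+\Delta)\le C/T$. So its inner products with $f$, and with the other such vectors, have variance at most $C/T\le C\epsilon$. Up to a deterministic term, every derivative of $\|\bar e_\beta\|^2$ is a finite sum of these inner products.

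(d) Apart from a term independent of $(w,\beta)$, each loss is a quadratic in $w$. Its coefficients are the means of
$$\tfrac12\varphi\otimes\varphi,\qquad(u_0-y)\varphi,\qquad\tfrac12u_0^2-yu_0.$$
These quantities and their $\beta$-derivatives have bounded second moments, in Hilbert–Schmidt norm for the first. This follows from Lemma 2 and the independence of $u_0$ from the data. Their empirical means therefore have mean squared error at most $C/n$, which gives (d). ∎
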